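# Approximating the Global Optimum of Robust Scatter Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust covariance estimators and elliptical maximum likelihood estimators minimize an objective $\mathcal F$ over positive definite matrices, built from a scalar loss $\rho$. Global guarantees have been available when $\rho(e^s)$ is convex, which makes $\mathcal F$ geodesically convex. This excludes every nonconstant bounded loss, and even a mixture of two concentric Gaussians. We show that if $\rho$ is concave, as it is for every Gaussian scale mixture, then eliminating the matrix leaves a function of the sample weights that is submodular on any mesh, for any data. This gives a fully polynomial-time approximation scheme (FPTAS) for the global optimum, although there may be exponentially many local optima. We then prove that there is no third tractable class: for every loss that is neither concave nor geodesically convex, the regularized problem in dimension $d$ is NP-hard, even with additive error proportional to $d$. Finally, we show that the contaminated normal likelihood becomes NP-hard to maximize once its center is unknown.

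## 1 INTRODUCTION

Elliptical models are the usual replacement for the Gaussian when data have heavy tails or outliers, as in natural images, radar and finance. Given centered data $x_1,\dots,x_n\in\mathbb R^d$, the inverse scatter matrix $K\succ0$ is estimated by minimizing

$$\mathcal F(K)=-\log\det K+\lambda\operatorname{tr}K+c\sum_{i=1}^n\rho\big(t_i(K)\big),\qquad t_i(K)=x_i^\top Kx_i. \tag{1}$$

With $c=1/n$ and $\lambda=0$, this is maximum likelihood for the density proportional to $(\det K)^{1/2}e^{-\rho(x^\top Kx)/2}$. General $c$ and $\lambda$ give the M-estimators of Maronna (1976) and their regularized form (Ollila & Tyler, 2014).

Two properties of the loss matter:

1. $\rho$ is *concave*, so that more distant points receive smaller weights $\rho'(t_i)$. Most robust losses have this property, and so do all Gaussian scale mixtures.
2. $\rho$ is *g-convex*, meaning that $s\mapsto\rho(e^s)$ is convex. Then $\mathcal F$ is geodesically convex and its local minima are global.

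For a concave loss, the standard method is the reweighting iteration $K^{-1}\leftarrow\lambda I+c\sum_i\rho'(t_i)x_ix_i^\top$, which is EM in the case of a scale mixture. Without g-convexity it can stop at a poor local minimum. An example is the contaminated normal model of Tukey (1960),

$$\pi\,\mathcal N\big(\mu,(\tau K)^{-1}\big)+(1-\pi)\,\mathcal N\big(\mu,K^{-1}\big). \tag{2}$$

Even with $\mu=0$ and $n=d=1$, its likelihood is a sum of two bumps in $\log K$, a distance $\log\tau$ apart.

We ask for which losses the global minimum of (1) can be approximated in time polynomial in both $n$ and $d$. To our knowledge, this has been open outside the g-convex class. In particular, Sra and Hosseini (2015, §5.1) single out the concave losses, under the name of log-convex generators, but obtain only local optimization for that class in general.

### 1.1 Contribution and Summary

We answer the question completely for $\lambda>0$, under mild regularity conditions.

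| Loss | Examples | Global minimization |
|---|---|---|
| g-convex | Student $t$, Huber, $t^\beta$ | FPTAS, by known methods |
| concave, not g-convex | contaminated normal with large $\tau$, biweight, $\min(t,1)$, $1-e^{-t}$ | **FPTAS** (Theorem 4) |
| neither | $t^2/(1+t^2)$, $\min((t-1)_+,1)$ | **NP-hard** (Theorem 9) |

The new algorithm also covers unregularized maximum likelihood, under a quantitative form of the usual condition for the estimate to exist.

The method comes from Weller and Jebara (2014), who treated the Bethe free energy of a binary Markov random field. They eliminate inner variables, confine the optimum to a box, use first derivatives to build a *sufficient mesh*, and solve the discrete problem by submodularity. Their last step needs an attractive model. Here the samples play the role of their variables, and every pair of samples turns out to be attractive, whatever the data.

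Preliminaries are in §2 and the algorithm is in §3. The g-convex case is revisited in §4, and the classification is proved in §5.

#### 1.1.1 Structure of the overall algorithm

Input: data, $c$, $\lambda$, a concave loss $\rho$ and an accuracy $\epsilon$.

1. Compute an interval $[A,B]$ that contains every $t_i$ at the optimum (§2.3).
2. Place a geometric mesh on $[A,B]$. Each chord of $\rho$ gives a candidate weight (§3).
3. Choose one weight for each sample by a single submodular minimization.
4. Return the inverse of the weighted second moment matrix, slightly shrunk.

### 1.2 Related work

Existence and uniqueness of M-estimates were studied by Maronna (1976) and Kent and Tyler (1991). The geodesic view was developed by Auderset et al. (2005), Wiesel (2012), Zhang et al. (2013), Sra and Hosseini (2015), and Dümbgen and Tyler (2016). Zhang and Sra (2016) gave rates for geodesically convex optimization, and Franks and Moitra (2020) analyzed the iteration for Tyler's estimator. These global guarantees concern objectives with no spurious local minima.

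Bernholt (2006) proved NP-hardness for several high-breakdown estimators, including the minimum covariance determinant (MCD). Tosh and Dasgupta (2018) did so for spherical Gaussian mixtures with separate unknown means. Neither result addresses (1).

Several of our ingredients are standard. Writing a concave loss as a minimum of lines is the half-quadratic device (Geman & Reynolds, 1992; Black & Rangarajan, 1996). Submodularity of log-determinants is classical (Kelmans & Kimelfeld, 1983). Discretized submodular minimization also appears in Korč et al. (2012) and Bach (2019). In robust estimation, Hardt and Moitra (2013) used matroid rank for exact subspace recovery, and Han et al. (2022) used submodularity to select outliers in attractive random fields. Our contributions are the application of these tools to (1) and the matching hardness results.

## 2 NOTATION & PRELIMINARIES

### 2.1 Input model specification

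A *loss* is a continuous nondecreasing function $\rho$ on $[0,\infty)$ with $\rho(0)=0$. No smoothness is assumed. For the algorithms, we assume that $\rho(t)$ can be computed to within $2^{-k}$ in time polynomial in $k$, the length of $t$ and the input length.

The input consists of nonzero $x_i\in\mathbb Q^d$ and rationals $c\in(0,1]$ and $\lambda\ge0$. Larger weights are obtained by repeating points. If $\lambda=0$, the data must span $\mathbb R^d$.

An FPTAS returns $\tilde K$ with $\mathcal F(\tilde K)\le\min\mathcal F+\epsilon$ in time polynomial in the input length and $1/\epsilon$. For a likelihood, this is a multiplicative guarantee of $e^{-n\epsilon/2}$.

### 2.2 Submodularity

A function $G$ on a product of ordered sets is *submodular* if $G(u\wedge v)+G(u\vee v)\le G(u)+G(v)$, where $\wedge$ and $\vee$ are the coordinatewise minimum and maximum. A smooth function on a product of intervals is submodular if its mixed second derivatives are nonpositive (Topkis, 1978). Adding functions of single coordinates preserves the property.

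A submodular function on $\{1,\dots,J\}^n$ whose values are rationals of polynomial length, with a common denominator, can be minimized exactly in time polynomial in $N=nJ$ and the evaluation time. This is minimization over a ring family (Grötschel et al., 1988; Schrijver, 2000). Our values are irrational, so we need the following.

**Lemma 1.** *If a submodular $G$ on $\{1,\dots,J\}^n$ can be evaluated to any precision in polynomial time, then a point within $\epsilon$ of its minimum value can be found in time polynomial in the input length, $N$ and $\log(1/\epsilon)$.*

*Proof.* Let $\tilde G$ be a fixed dyadic approximation within $\eta=\epsilon/(4N^2)$ of $G$. Put $\hat G(u)=\tilde G(u)-2\eta|u|^2$, where $|u|=\sum_iu_i$. For incomparable $u,v$,
$$|u\vee v|^2+|u\wedge v|^2-|u|^2-|v|^2=2\big(|u|-|u\wedge v|\big)\big(|v|-|u\wedge v|\big)\ge2.$$
The added term therefore absorbs the four rounding errors. For comparable $u,v$ the submodular inequality is trivial, so $\hat G$ is submodular. Its minimizer is within $2\eta+2\eta N^2\le\epsilon$ of optimal for $G$. ∎

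### 2.3 Preliminary bounds

Let $r=1/(1+\lambda+\max_i\|x_i\|^2)$ and $K_0=rI$. Then $\mathcal F(K_0)\le F_0:=d\log(1/r)+d+n\rho(1)$.

**Lemma 2.** *Suppose that one of the following holds.*

*(a) $\lambda>0$.*

*(b) $\lambda=0$, and we are given $a,\gamma>0$ and $b\ge0$ such that $\rho(t)\ge a\log t-b$ for $t\ge1$, and every proper subspace $V$ satisfies*
$$ca\,\#\{i:x_i\notin V\}\ge(1+\gamma)(d-\dim V).$$

*Then every $K$ with $\mathcal F(K)\le F_0$ has its eigenvalues in $[e^{-P},e^P]$. Here $P$ is efficiently computable and polynomial in the input length and $\rho(1)$, and in case (b) also in $b$ and $1/\gamma$. In particular, the minimum is attained.*

For $c=1/n$, (b) is the existence condition of Kent and Tyler (1991) with explicit slack. If $a$ is an integer and the inequalities hold strictly at $\gamma=0$, then $\gamma=1/(nd)$ is valid.

*Proof.* (a) If $\kappa_j$ are the eigenvalues of $K$, then $\mathcal F(K)\ge\sum_j(\lambda\kappa_j-\log\kappa_j)$. Each term is at least $1+\log\lambda$, so each is at most $F_1=F_0+d|\log\lambda|$. Using $x-\log x\ge x/2$, we get $e^{-F_1}\le\kappa_j\le2(F_1+|\log\lambda|)/\lambda$.

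(b) Scan the points in increasing order of $t_i$ and greedily select a basis. Let $X$ have these points as columns, and let $\tau_1,\dots,\tau_d$ be their values of $t_i$. The points with $t_i\le s$ span a subspace of dimension $\#\{j:\tau_j\le s\}$, so
$$ca\,\#\{i:t_i>s\}\ge(1+\gamma)\,\#\{j:\tau_j>s\}.$$
Integrating against $ds/s$ on $[1,\infty)$ gives $T:=ca\sum_i\log^+t_i\ge(1+\gamma)\sum_j\log^+\tau_j$. Hadamard's inequality gives $\det(X^\top KX)\le\prod_j\tau_j$. Hence
$$F_0\ge\mathcal F(K)\ge2\log|\det X|+\frac{\gamma}{1+\gamma}T-nb.$$
Since $X$ is rational and nonsingular, $-\log|\det X|$ and $\log\|X^{-1}\|$ are at most polynomial in the input length. So $T$ is polynomially bounded. Taking $V=\{0\}$ shows that $ca\ge1/n$, and thus $\log^+t_i\le nT$. Now $\|K\|\le\|X^{-1}\|^2\sum_j\tau_j$ bounds the largest eigenvalue, and $-\log\det K\le F_0$ then bounds the smallest. ∎

We thus obtain rationals $0<A<B$ of polynomial length such that every minimizer lies in the *box* $\{K\succ0:A\le t_i(K)\le B\ \text{for all } i\}$.

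### 2.4 Derivatives in the weights

For $w\in(0,\infty)^n$, let $M(w)=\lambda I+c\sum_iw_ix_ix_i^\top\succ0$. The matrix variable can be eliminated using

$$\min_{K\succ0}\big[-\log\det K+\operatorname{tr}(MK)\big]=\log\det M+d,\quad\text{attained at }K=M^{-1}. \tag{3}$$

**Lemma 3.** *The function $h(w)=\log\det M(w)$ satisfies*
$$\frac{\partial h}{\partial\log w_i}\ge0,\qquad\sum_i\frac{\partial h}{\partial\log w_i}\le d,\qquad\frac{\partial^2h}{\partial w_i\,\partial w_j}=-c^2\big(x_i^\top M^{-1}x_j\big)^2\le0.$$

*Proof.* We have $\partial h/\partial w_i=c\,x_i^\top M^{-1}x_i$, so the sum equals $d-\lambda\operatorname{tr}M^{-1}$. For the last formula, use $\partial M^{-1}/\partial w_j=-cM^{-1}x_jx_j^\top M^{-1}$. ∎

## 3 NEW APPROACH

By Lemma 3, changing every weight by a factor of at most $1+\delta$ changes $h$ by at most $d\delta$, however badly the data are conditioned. This suggests a geometric mesh with $\delta$ of order $\epsilon/d$. The same lemma makes $h$ submodular on every mesh. We place the mesh on $t$ and take the slopes of chords as weights, so that only values of $\rho$ are needed.

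**Theorem 4 (Concave losses).** *Let $\rho$ be a concave loss, and let $0<A<B$ and $\epsilon\in(0,1)$ be rational. In time polynomial in $1/\epsilon$ and the length of the input, including $A$ and $B$, a deterministic algorithm returns a rational $\tilde K\succ0$ such that*
$$\mathcal F(\tilde K)\le\mathcal F(K)+\epsilon\quad\text{for every }K\text{ in the box}.$$
*Under either hypothesis of Lemma 2, this is an FPTAS for the global minimum, with polynomial dependence on the parameters of that lemma.*

*Proof.* **The mesh.** Put $\delta=\epsilon/(3d)$ and $s_j=A(1+\delta)^j$ for $0\le j\le J$, where $J$ is the first index with $s_J\ge B$. Then $J=O\big(1+d\epsilon^{-1}\log(B/A)\big)$.

Consider the line that agrees with $\rho$ at $s_{j-1}$ and $s_j$. Its slope is nonnegative. By concavity, it is at least $\rho$ outside $(s_{j-1},s_j)$. On $[s_{j-1},s_j]$ it is at most $\rho(t)$ and at least $\rho(s_{j-1})\ge\rho(t/(1+\delta))$.

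Round its slope and intercept strictly upward to rationals, each by at most $\epsilon/(3n(1+B))$. The resulting lines $\ell_j(t)=\omega_jt+b_j$ have $\omega_j>0$ and satisfy

$$\ell_j(t)\ge\rho\big(t/(1+\delta)\big)\quad\text{for all }j\text{ and all }t\ge0, \tag{4}$$

$$\min_j\ell_j(t)\le\rho(t)+\epsilon/(3n)\quad\text{for all }t\in[A,B]. \tag{5}$$

Renumber them so that $\omega_1\le\dots\le\omega_J$.

**The discrete problem.** For a labeling $u\in\{1,\dots,J\}^n$, write $M_u=M(\omega_{u_1},\dots,\omega_{u_n})$. Using (3), define

$$G(u)=\min_{K\succ0}\Big[-\log\det K+\lambda\operatorname{tr}K+c\sum_i\ell_{u_i}\big(t_i(K)\big)\Big]=\log\det M_u+d+c\sum_ib_{u_i}. \tag{6}$$

The map from labels to weights preserves $\wedge$ and $\vee$, so $G$ is submodular by Lemma 3. Lemma 1 gives a labeling $u^*$ with $G(u^*)\le\min G+\epsilon/3$. Return $\tilde K=M_{u^*}^{-1}/(1+\delta)$.

**Sufficiency.** Let $K$ be in the box. For each $i$, choose the label that attains the minimum in (5) at $t_i(K)$. Since $c\le1$, this shows that $\min G\le\mathcal F(K)+\epsilon/3$.

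In the other direction, (4) gives $\rho(t_i(\tilde K))\le\ell_{u_i^*}(t_i(M_{u^*}^{-1}))$. Shrinking by $1+\delta$ does not increase the trace term, and it adds $d\log(1+\delta)$ to $-\log\det$. Therefore
$$\mathcal F(\tilde K)\le G(u^*)+d\log(1+\delta)\le\min G+2\epsilon/3\le\mathcal F(K)+\epsilon.\qquad∎$$

### 3.1 Refinements, mixture models

#### 3.1.1 Piecewise linear losses

Suppose that $\lambda>0$ and $\rho$ is the minimum of finitely many given rational lines with nonnegative slopes. These lines can serve as the labels, with no shrinking. Then $\min G=\min\mathcal F$, and the running time is polynomial in $\log(1/\epsilon)$.

For $\rho(t)=\min(t,t_0)$, we are minimizing $\log\det\big(\lambda I+c\sum_{i\in S}x_ix_i^\top\big)+ct_0(n-|S|)$ over subsets $S$. This is a centered, regularized MCD criterion with a price for each discarded point in place of a fixed subset size.

#### 3.1.2 Gaussian scale mixtures

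A mixture $\int\mathcal N(0,(\tau K)^{-1})\,d\nu(\tau)$ with bounded density has loss
$$\rho(t)=-2\log\frac{\int\tau^{d/2}e^{-\tau t/2}\,d\nu(\tau)}{\int\tau^{d/2}\,d\nu(\tau)}.$$
This is concave by Hölder's inequality, so Theorem 4 applies. For finite mixtures, the mixing law can be fitted too.

**Corollary 5.** *Consider the model $\sum_{r=1}^k\pi_r\mathcal N(0,(\tau_rK)^{-1})$ with $1\le\tau_r\le R$, and any data spanning $\mathbb R^d$.*

*(i) For given rational $\pi$ and $\tau$, the log-likelihood can be maximized over $K$ to within $\epsilon$ in time polynomial in the input length, $\log R$ and $1/\epsilon$.*

*(ii) For each fixed $k$, the same holds for joint maximization over $(\pi,\tau,K)$.*

*Proof.* (i) Here $1\le\rho'\le R$, so $\rho(t)\ge t$ and a minimizer exists. It satisfies $K^{-1}=\frac1n\sum_i\rho'(t_i)x_ix_i^\top$. With $S=\frac1n\sum_ix_ix_i^\top$, this gives $S^{-1}/R\preceq K\preceq S^{-1}$, which supplies the box.

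(ii) Round each $\tau_r$ down to a power of $1+\eta/d$. This multiplies each component density by at least $e^{-\eta/2}$. Replace $\pi$ by $\hat\pi_r\propto\lceil k\pi_r/\eta\rceil$, so that $\hat\pi_r\ge\pi_r/(1+\eta)$. The log-likelihood falls by at most $3n\eta/2$. Take $\eta=\epsilon/(3n)$, apply (i) with accuracy $\epsilon/4$ to each of the polynomially many rounded models, and compare the results to accuracy $\epsilon/8$. ∎

## 4 REVISITING THE GEODESIC APPROACH

For the classification we also need a polynomial bound for g-convex losses. Call a loss *doubling* if $\rho(2t)\le C(1+\rho(t))$ for some constant $C\ge1$. Concave losses, bounded losses and powers are all doubling.

**Lemma 6.** *For a fixed doubling g-convex loss, minimizing (1) with $\lambda>0$ has an FPTAS.*

This is an application of the subgradient analysis of Zhang and Sra (2016). The proof is in the supplement.

## 5 RESULTING CLASSIFICATION

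### 5.1 Tractable cases

Theorem 4 and Lemma 6 cover the concave and the g-convex losses. We now show that a failure of g-convexity yields a binary variable, and that a failure of concavity yields a repulsive edge. A loss with both failures can encode Max-Cut.

### 5.2 All other cases

**Lemma 7 (A binary variable).** *If $\rho$ is not g-convex, there are $p,m>0$ such that $f(k)=pk-\log k+m\rho(k)$ has exactly two global minimizers on $(0,\infty)$.*

*Proof.* For $\eta,\sigma>0$, let $Q(\eta,\sigma)$ be the nonempty compact set of minimizers of $\rho(t)+\eta t-\sigma\log t$. Comparing a minimizer $t$ with $t/2$ and with $2t$ gives

$$\eta t/2\le\sigma\log2\le\rho(2t)+\eta t. \tag{7}$$

The function $\rho(e^s)$ strictly violates some convexity inequality. So $\chi_\eta(s)=\rho(e^s)+\eta e^s$ is nonconvex for every $\eta$ in some interval $(0,\eta_0)$.

Fix such an $\eta$, and suppose that $Q(\eta,\sigma)$ is a single point $t(\sigma)$ for every $\sigma$. The map $t(\sigma)$ has a closed graph, and by (7) it stays locally in compact subsets of $(0,\infty)$, so it is continuous. By (7) it also tends to $0$ as $\sigma\to0$, and to $\infty$ as $\sigma\to\infty$. It therefore takes every positive value. Then $\chi_\eta$ has a supporting line at every point and is convex, a contradiction. Hence uncountably many pairs $z=(\eta,\sigma)$ have $|Q(z)|\ge2$.

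Let $T(z)$ be the convex hull of $\{(t,-\log t):t\in Q(z)\}$. If $|Q(z)|\ge3$, then $T(z)$ has nonempty interior, because the curve is strictly convex. Adding the optimality inequalities for $z$ and $z'$ gives $(z-z')\cdot(q-q')\le0$ for all $q\in T(z)$ and $q'\in T(z')$. So distinct pairs have hulls with disjoint interiors, and only countably many pairs have $|Q(z)|\ge3$.

Choose a pair with $|Q(z)|=2$, and set $p=\eta/\sigma$ and $m=1/\sigma$. ∎

For $Y\succ0$, write $D(Y)=\sum_j\log Y_{jj}-\log\det Y$. By Hadamard's inequality, $D(Y)\ge0$, with equality exactly when $Y$ is diagonal.

Lemma 7 shows why local search is inadequate for the new losses covered by Theorem 4. Take the coordinate vectors as data, each with total weight $m$, and let $\lambda=p$. Then $\mathcal F(K)=D(K)+\sum_jf(K_{jj})$. A small perturbation to rational parameters leaves $f$ with two local minima at different heights. So $\mathcal F$ has at least $2^d$ local minima, and the worst is $\Omega(d)$ above the optimum.

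**Lemma 8 (A repulsive edge).** *If $\rho$ is not concave and $0<k_0<k_1$, there are $y,z,W>0$ and real $\beta,\gamma$ such that, for all $a,b\in\{0,1\}$,*
$$\rho\big(z^2+y^2(k_a+k_b)\big)-\beta(k_a+k_b)=\gamma-W\,\mathbf 1[a\ne b].$$

*Proof.* On some interval, $\rho$ minus its chord takes a negative value. The leftmost minimizer $t_0$ of this difference is an interior point. Hence $2W:=\rho(t_0-h)+\rho(t_0+h)-2\rho(t_0)>0$ for all small $h>0$.

Set $y^2=h/(k_1-k_0)$ and $z^2=t_0-y^2(k_0+k_1)$, which is positive for small $h$. The three arguments of $\rho$ are then $t_0-h$, $t_0$ and $t_0+h$. Choose $\beta$ so that the cases $00$ and $11$ have the same value $\gamma$. The mixed cases then have value $\gamma-W$. ∎

**Theorem 9 (Hardness).** *Let $\rho$ be any loss that is neither concave nor g-convex. There is $\kappa>0$ such that approximating $\min\mathcal F$ to within $\kappa d$ is NP-hard. This holds with $\lambda=1$, a fixed $c$, and data entries from a fixed finite set.*

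*Proof.* There are constants $\alpha<\alpha'$ for which it is NP-hard to distinguish 3-regular graphs $(V,E)$ with maximum cut at most $\alpha|E|$ from those with maximum cut at least $\alpha'|E|$ (Berman & Karpinski, 1999).

**The instance.** Use one coordinate for each vertex and one for each edge, so that $d=5|E|/3$. For $e=uv$, let $K[e]$ be the principal submatrix on $(u,v,e)$. Given parameters $\theta=(p,m,y,z,\delta)$, put $\xi=(y,y,z)^\top$ and

$$H_\theta(K)=-\log\det K+\sum_{v\in V}\big[pK_{vv}+m\rho(K_{vv})\big]+\sum_{e\in E}\big[K_{ee}+\delta\rho(\xi^\top K[e]\,\xi)\big].$$

Suppose that $\sqrt p,m,y,z,\delta$ are positive rationals. Substitute $K'=SKS$, where $S$ is diagonal with entries $\sqrt p$ on $V$ and $1$ on $E$. Let $1/c$ be a common denominator of $m$ and $\delta$, and repeat points accordingly. Then $H_\theta$ is an instance of (1) with $\lambda=1$, plus the constant $|V|\log p$.

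**Reduction to one edge.** Order the coordinates. For a principal submatrix $Y$ of $K$, we have $D(Y)=\sum_j\log(K_{jj}/\sigma_j)$, where $\sigma_j$ is the Schur complement of $K_{jj}$ with respect to the earlier indices of $Y$. Each term is nonnegative and can only grow when more indices are included. Each coordinate belongs to at most three of the blocks $K[e]$. This gives Shearer's inequality in the form $\sum_eD(K[e])\le3D(K)$.

Let $f_\theta(k)=pk-\log k+m\rho(k)$, and for $3\times3$ matrices $Y\succ0$ define
$$\Phi_\theta(Y)=\tfrac13\big[D(Y)+f_\theta(Y_{11})+f_\theta(Y_{22})\big]+Y_{33}-\log Y_{33}+\delta\rho(\xi^\top Y\xi).$$
Then

$$H_\theta(K)\ge\sum_{e\in E}\Phi_\theta(K[e]),\quad\text{with equality for diagonal }K. \tag{8}$$

**Choice of parameters.** Take $p_0,m_0$ from Lemma 7, with minimizers $k_0<k_1$. Take $y,z,W,\beta,\gamma$ from Lemma 8, and set $\theta_\delta=(p_0-3\beta\delta,m_0,y,z,\delta)$. Let $\bar k=(k_0+k_1)/2$, $I_0=(0,\bar k]$, $I_1=[\bar k,\infty)$ and $Y^{ab}=\operatorname{diag}(k_a,k_b,1)$. Define
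$$L_{ab}(\theta)=\min\{\Phi_\theta(Y):Y_{11}\in I_a,\ Y_{22}\in I_b\},\qquad U_{ab}(\theta)=\Phi_\theta(Y^{ab}).$$

For $\theta$ near $\theta_0$ with $\delta\ge0$, an upper bound on $\Phi_\theta(Y)$ confines the diagonal entries to a compact subset of $(0,\infty)$ and bounds $D(Y)$. So all the minimizers lie in one compact set of positive definite matrices. It follows that $L_{ab}$ and $U_{ab}$ are continuous there.

We have $\Phi_{\theta_\delta}=\Phi_{\theta_0}+\delta\Psi$, where $\Psi(Y)=\rho(\xi^\top Y\xi)-\beta(Y_{11}+Y_{22})$. The function $\Phi_{\theta_0}$ attains its minimum $\Phi^*$ at exactly the four matrices $Y^{ab}$, one in each region. So any minimizers $Y_\delta$ for $L_{ab}(\theta_\delta)$ converge to $Y^{ab}$ as $\delta\downarrow0$. Also
$$\Phi^*+\delta\Psi(Y_\delta)\le L_{ab}(\theta_\delta)\le U_{ab}(\theta_\delta)=\Phi^*+\delta\Psi(Y^{ab}).$$
By Lemma 8, both $L_{ab}(\theta_\delta)$ and $U_{ab}(\theta_\delta)$ equal $\Phi^*+\delta\gamma-\delta W\mathbf 1[a\ne b]+o(\delta)$.

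Let $\zeta=(\alpha'-\alpha)/4$. Fix a small enough $\delta>0$, and put $C_0=\Phi^*+\delta\gamma$ and $W_0=\delta W$. By continuity, we can choose $\theta$ near $\theta_\delta$, rational in the sense above, so that all $L_{ab}(\theta)$ and $U_{ab}(\theta)$ are within $\zeta W_0$ of $C_0-W_0\mathbf 1[a\ne b]$. These choices depend only on $\rho$.

**The gap.** Any $K$ defines a cut by comparing each $K_{vv}$ with $\bar k$, and (8) then bounds $H_\theta(K)$ below by a sum of values $L_{ab}$. Any cut defines a diagonal $K$ whose value is the corresponding sum of values $U_{ab}$. Hence
$$\big|\min H_\theta-\big(C_0|E|-W_0\operatorname{maxcut}\big)\big|\le\zeta W_0|E|.$$
So $\min H_\theta/|E|$ is at least $C_0-W_0(\alpha+\zeta)$ in one case and at most $C_0-W_0(\alpha'-\zeta)$ in the other. These constants differ by $W_0(\alpha'-\alpha)/2>0$. ∎

Combining Theorem 4, Lemma 6 and Theorem 9 gives the classification.

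**Theorem 10 (Dichotomy).** *Fix a doubling loss $\rho$ that is computable in polynomial time, and assume $\mathrm P\ne\mathrm{NP}$. Minimizing (1) over inputs with $\lambda>0$ has an FPTAS if and only if $\rho(t)$ is concave in $t$ or $\rho(e^s)$ is convex in $s$.*

#### 5.2.1 Unknown center

As in much of the literature on scatter, we have taken the center to be known. Corollary 5 cannot be extended by dropping this assumption, unless $\mathrm P=\mathrm{NP}$.

**Theorem 11.** *Given rational data and rational $\pi\in(0,1)$ and $\tau>1$, it is NP-hard to approximate the maximum log-likelihood of (2) over $(\mu,K)$ to within additive error $1$.*

The proof is in the supplement. It uses a ratio $\tau$ with polynomially many bits, a regime that Corollary 5(i) handles when $\mu$ is given.

## 6 DISCUSSION & FUTURE WORK

Regularized scatter estimation is tractable for exactly two reasons. Either the objective is geodesically convex in the matrix, or it is submodular in the sample weights. The second reason covers the common redescending losses and the Gaussian scale mixtures, with no distributional assumption on the data.

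Our results are worst-case bounds, and we have not run experiments. General submodular minimization with $N=O\big(n+nd\epsilon^{-1}\log(B/A)\big)$ is expensive, and a method that exploits the rank-one structure of (6) would be valuable. Theorem 9 uses the freedom to choose $c$ and $\lambda$, so it does not classify the special case $c=1/n$, $\lambda=0$. Two further questions are whether smooth concave losses allow a running time polynomial in $\log(1/\epsilon)$, and whether Corollary 5(ii) extends to an unrestricted mixing law.

## APPENDIX: SUPPLEMENTARY MATERIAL

Headings carry the numbers of the corresponding sections of the main text.

### 4 Revisiting the geodesic approach: proof of Lemma 6

**Smoothing.** Let $\phi(s)=\rho(e^s)$, and replace it by its average over $[s-\epsilon/d,s]$. The new loss is g-convex and doubling with the same $C$. The derivative of the averaged function is a difference quotient of $\phi$, so it is computable.

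The new objective $\mathcal F'$ satisfies $\mathcal F'\le\mathcal F$ and $\mathcal F(e^{-\epsilon/d}K)\le\mathcal F'(K)+\epsilon$. It is therefore enough to list polynomially many matrices, one of which is $\epsilon$-optimal for $\mathcal F'$. Rescaling them and keeping the best under $\mathcal F$ gives error $O(\epsilon)$. From now on, $\phi$, $\rho$ and $\mathcal F$ denote the smoothed versions.

**Geometry.** With the metric $\|K^{-1/2}HK^{-1/2}\|_F$, the positive definite cone has sectional curvature in $[-1,0]$, and $\mathcal F$ is geodesically convex (Dümbgen & Tyler, 2016, Examples 3.5, 3.7 and 3.8). Let $K^*$ be a minimizer. By Lemma 2, $\operatorname{dist}(K_0,K^*)\le R:=2\sqrt d\,P$.

Suppose that $\operatorname{dist}(K,K^*)\le R$ and $K^+=\operatorname{Exp}_K(-hU)$ for a unit tangent vector $U$. Corollary 8 of Zhang and Sra (2016), with $R/\tanh R\le1+R$, gives

$$\operatorname{dist}^2(K^+,K^*)\le\operatorname{dist}^2(K,K^*)-2h\big\langle-U,\operatorname{Exp}_K^{-1}K^*\big\rangle+(1+R)h^2. \tag{9}$$

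**Gradient bound.** The gradient has norm
$$\|\nabla\mathcal F\|=\Big\|-I+\lambda K+c\sum_i\phi'(\log t_i)\,K^{1/2}x_ix_i^\top K^{1/2}/t_i\Big\|_F.$$
By convexity, $0\le\phi'(\log t)\le\rho(2t)/\log2\le2C(1+\rho(t))$. Hence
$$\|\nabla\mathcal F\|\le\sqrt d+2Cn+2C\big(\mathcal F(K)+\log\det K\big).$$
Within distance $R$ of $K^*$, we have $\log\det K\le3dP$. Writing $\Delta=\mathcal F(K)-\mathcal F(K^*)$, we obtain $\|\nabla\mathcal F\|\le\Lambda+2C\Delta$, where $\Lambda=\sqrt d+2C(n+F_0+3dP)$.

**Descent.** Put $g=\min\{1/(4C),\epsilon/(2\Lambda)\}$. Starting from $K_0$, take normalized gradient steps of length $h=g/(1+R)$. While $\Delta>\epsilon$, we have $\Delta>g\|\nabla\mathcal F\|$, so geodesic convexity makes the inner product in (9) exceed $g$. The squared distance to $K^*$ then falls by at least $hg$, and the iterates stay within distance $R$.

During these steps $\|\nabla\mathcal F\|\ge\epsilon/R$, and all eigenvalues have polynomially bounded logarithms. Polynomially many bits therefore suffice to keep the effect of rounding on the squared distance below $hg/2$. So one of the first $1+\lceil2R^2/(hg)\rceil$ iterates is $\epsilon$-optimal. If the computed gradient norm falls below $\epsilon/(2R)$, such an iterate has already been listed and we stop. ∎

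### 5.2.1 Unknown center: proof of Theorem 11

Write $\|v\|_Q^2=v^\top Qv$. Take a graph on $q\ge2$ vertices with clique number $\omega$, and let $g=q^3$.

**Encoding the graph.** We build integer vectors $v_1,\dots,v_q$. Give each pair of vertices its own coordinate, with entries $(1,1)$ for an edge and $(q,-q)$ for a non-edge. Pad each vector with private coordinates equal to $1$ until $\|v_i\|^2=g$. Add a zero coordinate if needed to make $d$ even. Then $v_i\cdot v_j$ is $1$ for an edge and $-q^2$ for a non-edge. Define
$$Z(Q)=\max_y\sum_i\big(g-\|v_i-y\|_Q^2\big)_+.$$
For a fixed set $S$ of terms, the best $y$ is the mean of those $v_i$. Hence
$$Z(I)=\max_{S\ne\emptyset}\frac{\|\sum_{i\in S}v_i\|^2}{|S|}=g+\omega-1,$$
because a clique gives $g+|S|-1$ and any other set gives less than $g$.

Let $\eta=1/(20gq)$. If $(1-\eta)I\preceq Q\preceq(1+\eta)I$, then any term that is positive for $Q$ or for $I$ has $\|v_i-y\|^2\le2g$. Thus

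$$|Z(Q)-Z(I)|\le2\eta gq=1/10. \tag{10}$$

**The instance.** Put $\sigma=20q$ and $T=\sigma g+2$. The data are the $2dL$ points $\pm\ell e_j$, for $1\le\ell\le L$ and $1\le j\le d$, together with a cluster of $q$ points $v_i/R$. Choose $L$ of polynomial size so that $n=2dL+q>36(1+qT)/\eta^2$.

Let $s=\frac2n\sum_{\ell\le L}\ell^2$. The sample mean $\bar x$ and covariance $\Sigma$ satisfy $\|\bar x\|\le\sqrt g/R$ and $sI\preceq\Sigma\preceq(s+g/R^2)I$.

Choose a rational $a$ with $|2\log a-\sigma g|\le1/2$. Then choose an integer $R$, with polynomially many bits, such that

$$\frac{\sqrt g}{R}\le\frac12,\qquad\frac g{R^2}\le\frac{\eta s}3,\qquad\frac{4ng}{sR^2}\le1,\qquad2a\exp\!\Big(-\frac{\sigma R^2e^{-T-2}}{32}\Big)\le\frac1n. \tag{11}$$

Set $\tau=1+\sigma R^2s$ and $\pi=a/(a+\tau^{d/2})$. Both are rational and of polynomial length.

Write $Q=sK$, and let $\nu_j$ be the eigenvalues of $K\Sigma$. Up to an efficiently computable constant, twice the log-likelihood is
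$$\mathcal G(\mu,K)=\sum_i\kappa_i-n\sum_j(\nu_j-1-\log\nu_j)-n\|\mu-\bar x\|_K^2,$$
where $\kappa_i=2\log\big(1+ae^{-\sigma R^2\|x_i-\mu\|_Q^2/2}\big)$. Since $2\log2+1/2<2$,

$$\big|\kappa_i-\sigma\big(g-R^2\|x_i-\mu\|_Q^2\big)_+\big|\le2,\qquad0\le\kappa_i\le T. \tag{12}$$

**Lower bound.** Take $K=\Sigma^{-1}$ and $\mu=y^*/R$, where $y^*$ is a mean of some of the $v_i$ that attains $Z(I)$. Then $Q\preceq I$ and $\|\mu-\bar x\|\le2\sqrt g/R$. By (11) and (12), $\sup\mathcal G\ge\sigma Z(I)-2q-1>0$.

**Upper bound.** Suppose that $\mathcal G(\mu,K)\ge0$. By (12), $\nu_j-1-\log\nu_j\le T$, so $\nu_j\ge e^{-T-1}$ and $Q\succeq e^{-T-2}I$.

Regard the cluster as one site and each axis point as a site of its own. Points in different sites are at least $1/2$ apart. So the points at distance less than $1/4$ from $\mu$ all belong to one site. By (11), every other point has $\kappa_i\le1/n$. Therefore $\sum_i\kappa_i\le1+qT$.

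Using $\mathcal G\ge0$ again gives $\nu_j-1-\log\nu_j<\eta^2/36$, which forces $|\nu_j-1|\le\eta/3$. With (11), this yields $(1-\eta)I\preceq Q\preceq(1+\eta)I$.

By (12), the nearby site contributes at most $\sigma Z(Q)+2q$ if it is the cluster. Otherwise it contributes at most $T$, which is no larger because $Z(Q)\ge g$. By (10),
$$\mathcal G(\mu,K)\le1+\sigma Z(Q)+2q\le\sigma Z(I)+4q+1.$$

**Conclusion.** The two bounds give $|\sup\mathcal G-20q(g+\omega-1)|\le4q+1$. An estimate of the maximum log-likelihood to within $1$ gives $\sup\mathcal G$ to within $3$, allowing for the computed constant. Since $4q+4<10q$, rounding determines $\omega$, which is NP-hard to compute. ∎
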